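# Vote and Veto: A Sharp Sample-Size Law for Fair Weighted-PAC Experiments with Many Subgroups, and When It Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted-PAC experiment recommends one of $K$ treatments for each of $M$ subgroups. It must keep the expected share of the population with a wrong recommendation below $\delta$. We study how long it must run when $M$ may grow as $\delta\to0$. Rewards are unit-variance Gaussian, subgroups have comparable sizes, and gaps are bounded away from $0$ and $\infty$. Each treatment must receive a fraction $q$ of every subgroup at every round.

We prove an explicit lower bound $t^*$ on the expected sample size, averaged over swaps of the two best treatments in each subgroup. One design, which knows neither the means nor the weights, attains $t^*$ to first order in two settings: for every $M$ if $K=2$ or $q=1/K$, and for every $M\ge1/\delta$ if $q\ge1/(K+1)$. Neither condition on $q$ can be weakened. The design recommends by a weighted vote and stops when no subgroup casts a randomized veto.

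## 1 Introduction

Personalized experiments divide a population into subgroups and seek the best treatment for each. The $\delta$-weighted-PAC criterion of Simchi-Levi, Wang, and Xu (2024) bounds the population average of the error probabilities. Gan et al. (2026) add fairness floors, which guarantee every treatment a share of every subgroup. They ask for the smallest expected sample size under both constraints.

Their analysis fixes $M$ and lets $\delta\to0$. In that limit every subgroup is eventually much heavier than $\delta$, so each must be certified separately and the averaging has no first-order effect. The criterion comes into its own when there are many subgroups. At $\delta=0.05$, twenty equal subgroups already have weight $\delta$ each.

Two new difficulties then arise. First, some subgroups will have atypical data, and the experiment must wait for them. The sampling rule therefore has to perform well on exponentially rare paths, without knowing the horizon. Second, a small subgroup may never become individually significant, so the stopping rule must certify the average error without certifying every recommendation.

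We treat Gaussian rewards, a common floor enforced at every round, comparable subgroup sizes, and gaps in a fixed compact subinterval of $(0,\infty)$. Our contributions are as follows.

1. **Sample Complexity Lower Bound.** We derive an explicit bound $t^*$ for every $K$, every floor and every growth rate of $M$. It holds on average even for algorithms that know the instance up to the order of the two best arms in each subgroup.
2. **Algorithm Design.** The Fair Vote-and-Veto Design (F-VVD) is fair and weighted-PAC on every Gaussian instance. It attains $t^*$ to first order if $K=2$ or $q=1/K$, and also if $M\ge1/\delta$ and $q\ge1/(K+1)$.
3. **Exact Range of Validity.** For $K\ge3$, no design attains $t^*$ for all $M$ when $q<1/K$. None attains it for all $M\ge1/\delta$ when $q<1/(K+1)$.

## 2 Related Work

**Fixed confidence.** Garivier and Kaufmann (2016) found the asymptotic complexity for one group, and Russo and Vannella (2024) added floors. Gan et al. (2026) is the closest work, and we follow its account of Simchi-Levi, Wang, and Xu (2024). Remark 2 shows that the upper bound stated by Gan et al. fails for $M\ge2$.

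Context-averaged guarantees also appear in Shen, Hong, and Zhang (2021) and Ding et al. (2026). Song and Fellouris (2019) allow several errors among a fixed number of data streams. We know of no earlier sharp first-order result for the weighted-PAC criterion in which $M$ grows with $1/\delta$.

**Fixed budget.** Our sampling problem is related to the open problem of Qin (2022). Without floors, Degenne (2023) and Goldberger (2026) prove obstructions to uniformly optimal error exponents. The elimination bound of Imbens, Qin, and Wager (2025) yields our exponent $R$, defined below, when the horizon is known and $q\ge3/(3K+2)$. These results do not provide stopping rules.

**Borrowed ideas.** Buffering observations, so that the allocation can depend on data already drawn, is due to Komiyama, Tsuchiya, and Honda (2022). The proof of Theorem 4(b) builds on their change of measure and that of Degenne (2023). Our buffers drain as in generalized processor sharing (Parekh and Gallager 1993). Flagging near-ties resembles erasure decoding (Forney 1968). Square-root boundaries like the one in Remark 1 are familiar from support recovery (Butucea et al. 2018).

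## 3 Fairness-Aware Experimental Design

### 3.1 Adaptive Experimental Design

Fix $K\ge2$ and $q\in[0,1/K]$. An instance consists of positive weights $p_1,\dots,p_M$ summing to one and mean vectors $\theta_x\in\mathbb R^K$, each with a unique best arm $a_x^*$. Let $\Delta(\theta)$ be the difference between the two largest entries of $\theta$.

In each round a subgroup $x$ is drawn independently from $p$. The algorithm chooses an arm $a$ and observes a $\mathcal N(\theta_{x,a},1)$ reward. We write $N_x(t)$ and $N_{x,a}(t)$ for the counts after $t$ rounds. At a stopping time $\tau$, the algorithm recommends arms $\hat a_x$.

**Definition 1.** An algorithm is *$q$-fair $\delta$-weighted-PAC* if, on every instance with $M$ subgroups:

1. $\tau<\infty$ almost surely;
2. $\sum_xp_x\,\mathbb P(\hat a_x\ne a_x^*)\le\delta$;
3. almost surely, $N_{x,a}(t)\ge\lfloor qN_x(t)\rfloor$ for all $x,a$ and $t\le\tau$.

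Gan et al. define fairness by $\mathbb EN_{x,a}(\tau)\ge q\,\mathbb EN_x(\tau)$. Our algorithm satisfies both versions, and our lower bounds use item 3.

**Definition 2.** A family of instances indexed by $\delta\to0$ is *regular* if all $Mp_x$ and $\Delta(\theta_x)$ lie in a fixed compact subinterval of $(0,\infty)$. The number $M$ may depend on $\delta$ arbitrarily.

### 3.2 The Characteristic Time

Under the floors, two arms together receive at most $sN+K$ of a subgroup's $N$ samples, where $s=1-(K-2)q$. Put
$$R(\theta)=\frac{s\,\Delta(\theta)^2}{8},\quad R_x=R(\theta_x),\quad L=\log\frac1\delta,\quad B=\Big(\log\frac1{M\delta}\Big)_+,\quad M_+=\max(1,M\delta).$$
Define
$$I_x(t)=\sup_{0\le\beta<1}\Big\{tp_x\big(1-e^{-\beta R_x}\big)-\frac{\beta B}{1-\beta}\Big\},\qquad t^*=\inf\Big\{t\ge0:\sum_xe^{-I_x(t)}\le\frac{M_+}2\Big\}.\tag{1}$$

Informally, $B$ is the evidence that a subgroup needs on its own, and $e^{-I_x(t)}$ is the chance that subgroup $x$ falls short. About $M_+$ such subgroups can be tolerated. When $M\ge1/\delta$, the time $t^*$ solves
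$$\frac1M\sum_x\exp\{-tp_x(1-e^{-R_x})\}=\frac\delta2 .$$

## 4 Fair Vote-and-Veto Design Algorithm

If $K=2$, the algorithm works with $q=1/2$, which leaves $R$ unchanged. If $K\ge3$ and the prescribed floor is below $1/(K+1)$, it works with $q=1/(K+1)$. Thus $\rho=(1-Kq)/q$ lies in $[0,1]$.

### 4.1 Sampling Rule

Each subgroup runs its own copy of the following rule.

**Rates and votes.** Given $m\in\mathbb R^K$, rank the arms by decreasing $m_a$, breaking ties by index. The first arm is the *leader*. Let $g=m_{(1)}-m_{(2)}$. For $K\ge3$ let $h=m_{(2)}-m_{(3)}$, and define weights in rank order and a number $\kappa_1$ by
$$(w,\kappa_1)=\begin{cases}\big((\tfrac32,\tfrac32,1,\dots,1),\ \tfrac32g\big)&\text{if }h\ge g/2,\\[2pt]\big((\tfrac85,\tfrac65,\tfrac65,1,\dots,1),\ \tfrac{16g+8h}{15}\big)&\text{if }h<g/2.\end{cases}$$
These are not needed when $\rho=0$. Set
$$W_a(m)=q(1-\rho+\rho w_a),\qquad\kappa(m)=\tfrac q2\big((1-\rho)g+\rho\kappa_1\big).$$
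Then $W_a\ge q$ and $\sum_aW_a=1$. The *vote* $v_a(m)$ equals $\kappa(m)$ for the leader and $-\kappa(m)$ for every other arm.

**Virtual time.** Each arm has a tape of rewards, cut into consecutive blocks of lengths $1,2,3,\dots$. A reading head starts at position $y_a(0)=0$ and moves in virtual time $u$ according to
$$y_a'(u)=W_a(m(u)).$$
Here $m_a(u)$ is the mean of the block under head $a$, and block $j$ occupies $[j(j-1)/2,\,j(j+1)/2)$. After each arrival, virtual time advances until some head is on an incomplete block. Let $u_n$ be the virtual time after the subgroup's $n$th arrival.

**Assignments.** Arrival $n$ is *reserved* if $\lceil Kqn\rceil>\lceil Kq(n-1)\rceil$. Reserved arrivals form consecutive cycles of length $K$. Each cycle assigns every arm once, in an independent uniformly random order, and its rewards join the tapes when it ends. Any other arrival receives the lowest-indexed arm whose head is on an incomplete block, and its reward joins the tape at once.

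**Margin.** Put
$$V_a=\int_0^{u_n}v_a(m(u))\,du,\qquad V=\big(\max_aV_a\big)_+,\qquad Z=V\sqrt{c_0/u_n}.$$
Here $c_0=K$ if $q=1/K$, and $c_0=1/11$ otherwise. Set $Z=0$ if $u_n=0$.

### 4.2 Stopping Rule

The algorithm examines the data at times $t=kM$, $k=1,2,\dots$. Let $\delta_k=\delta/(5k^2)$ and $L_k=\log(1/\delta_k)$. For a subgroup with $n=N_x(t)$ arrivals, define
$$J=K(\lfloor\sqrt{2n}\rfloor+1),\qquad\bar p_x=\frac{2n+8L_k}t,\qquad\gamma_x=\log\frac{\bar p_x}{\delta_k}+C_0(n+L_k)^{3/4}.$$
The constant $C_0$ depends only on $K$ and is supplied by Lemma 5. The subgroup is *flagged* if
$$n<C_0+\sqrt{L_k}\qquad\text{or}\qquad Z^2\le\max(16KJ,\gamma_x).$$
A flagged subgroup *vetoes* with probability $\min(1,e^{\gamma_x})$, using a fresh coin. The experiment stops at the first examination with no veto.

### 4.3 Selection Rule

Each subgroup recommends an arm with the largest $V_a$, breaking ties by index.

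## 5 Theoretical Analysis

The proofs of the theorems are in the Appendix.

### 5.1 Sample Complexity Lower Bound

Fix a second-best arm in each subgroup. The $2^M$ *swaps* of an instance are obtained by exchanging the best and second-best means in any set of subgroups. They all have the same $t^*$.

**Theorem 1 (Lower Bound).** Let $K\ge2$ and $q\in[0,1/K]$. Take a regular family and any $q$-fair $\delta$-weighted-PAC algorithms, which may be tailored to that family. The average of $\mathbb E\tau$ over the swaps is at least $(1-o(1))\,t^*$.

The average prevents an algorithm from having the answers built in.

**Remark 1.** Take equal weights, a common rate $R$ and $M=\lceil\delta^{-\alpha}\rceil$. Then (1) gives
$$\frac{t^*}{ML}\longrightarrow\inf_{0<\beta<1}\frac{\min(\alpha,1)+\beta(1-\alpha)_+/(1-\beta)}{1-e^{-\beta R}} .$$
As $R\to0$, this limit multiplied by $R$ tends to $(\sqrt\alpha+\sqrt{1-\alpha})^2$ for $\alpha\le1$, and to $1$ for $\alpha\ge1$. So for small effects, the cost per subgroup doubles as $M$ grows from $1$ to $\delta^{-1/2}$. It returns to its initial value at $M=1/\delta$.

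**Remark 2.** For $K=2$, a fixed number of equally weighted subgroups and a common gap $\Delta$, we have $t^*\sim8ML/\Delta^2$. Theorem 1 with $q=0$ applies to every weighted-PAC algorithm. Theorem 4 of Gan et al. (2026) asserts the asymptotic upper bound $8L/\Delta^2$ in this setting, so it cannot hold for $M\ge2$.

### 5.2 Fairness Guarantees

**Theorem 2 (Fairness and Reliability).** For all $M\ge1$ and $\delta\in(0,1/2)$, F-VVD is $q$-fair $\delta$-weighted-PAC. On every instance, $\mathbb E\tau<\infty$ and $\mathbb EN_{x,a}(\tau)\ge q\,\mathbb EN_x(\tau)$.

No regularity is needed here. The proof bounds the weighted error at each examination in terms of the probability that exactly one subgroup vetoes. That probability is at most one, however large $M$ is.

### 5.3 Sample Complexity Guarantees

**Theorem 3 (Asymptotic Optimality).** Along a regular family, F-VVD satisfies $\mathbb E\tau\le(1+o(1))\,t^*$ in each of the following cases:

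- (a) $K=2$ or $q=1/K$;
- (b) $M\ge1/\delta$ and $q\ge1/(K+1)$.

In these cases, Theorems 1 and 3 determine the optimal sample size to first order. Knowing the instance up to swaps would not reduce it.

**Remark 3.** Take $K=3$, $q=1/4$, equal weights and $\theta_x=(\Delta,0,0)$. Then $R=3\Delta^2/32$. This exceeds the unconstrained one-group rate $\Delta^2/(2(1+\sqrt2)^2)$ of Garivier and Kaufmann (2016). For small $\Delta$ and $M\ge1/\delta$, each subgroup therefore receives asymptotically fewer samples than any $\delta$-correct algorithm would need for it alone.

### 5.4 The Price of Fairness and the Limits of the Law

Since $1-e^{-sz}\ge s(1-e^{-z})$ for $z\ge0$, the time $t^*$ at floor $q$ is at most $1/s$ times its value at floor $0$. Under the conditions of Theorem 3, the floors thus cost at most a factor $(1+o(1))/(1-(K-2)q)$. The comparison is with any unconstrained weighted-PAC algorithm, averaged over swaps.

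**Theorem 4 (Sharpness).** Let $K\ge3$, and fix a $q$-fair $\delta$-weighted-PAC algorithm for each $(M,\delta)$.

- (a) If $q<1/K$, some regular family with $M=1$ has $\liminf\mathbb E\tau/t^*>1$.
- (b) If $q<1/(K+1)$, some regular family with $M\ge1/\delta$ has $\liminf\mathbb E\tau/t^*>1$.

## 6 Conclusion

For regular Gaussian families, one design attains (1) for all $M$ exactly when $K=2$ or $q=1/K$. One design attains it for all $M\ge1/\delta$ exactly when $K=2$ or $q\ge1/(K+1)$.

Outside these ranges we prove the lower bound but do not determine the optimum. Floors that differ between arms, very unequal weights and other reward families also remain open. The efficiency results are asymptotic, and we have not optimized lower-order terms or run simulations.

## Appendix

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $K$, $q$, the interval in Definition 2 and the accuracy parameter $\eta$. Asymptotic estimates are uniform in $x$.

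### A. Stability of the Characteristic Time

**Lemma 1.** Along a regular family, $t^*\asymp ML$. For each $\eta\in(0,1)$ and all small $\delta$:

- (i) $\sum_xe^{-I_x(t)}\le M_+e^{-ct/M}$ for all $t\ge(1+\eta)t^*$.
- (ii) At $t=(1-\eta)t^*$, either $tp_xR_x\le B$ for some $x$, or $\sum_xe^{-I_x(t)}\ge M_+e^{cL}$.

*Proof.* The function $I_x$ is continuous, convex and nondecreasing. It vanishes when $tp_xR_x\le B$. The sum in (1) equals $M_+/2$ at $t^*$. If $B>0$, then $M_+=1$, so $I_x(t^*)>0$ for every $x$. Hence $t^*p_xR_x\ge B$ in all cases.

Since $I_x(t)\le Ct/M$, we also have $Ct^*/M\ge\log(M/M_+)=L-B$. Together these give $t^*\ge cML$. Taking $\beta=1/2$ gives $I_x(t)\ge ct/M-B$, and so $t^*\le CML$.

Now suppose $tp_xR_x\ge B$ and $t'\ge(1+\eta)t$. A small fixed $\beta$ gives
$$I_x(t')\ge\beta t'p_xR_x\Big(1-\frac{\beta R_x}2-\frac1{(1+\eta)(1-\beta)}\Big)\ge\frac{ct'}M .$$
Convexity gives $I_x(t)\le I_x(t')/(1+\eta)$. Thus $I_x(t')\ge I_x(t)+ct'/M$. Part (i) follows by taking $t=t^*$, and part (ii) by taking $t'=t^*$. ∎

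### B. Proof of Theorem 1

Fix $\eta\in(0,1/3)$ and put $t=(1-2\eta)t^*$. Let $T\sim\mathrm{Poisson}(t)$ be independent of the experiment, and let $E=\{\tau\le T\}$. Let $\mathsf P$ be the law under a uniformly random swap. It suffices to show that $\mathsf P(E)\to0$, because $T\ge(1-3\eta)t^*$ with probability tending to one.

**Step 1: independent statistics.** The counts $N_x=N_x(T)$ are independent Poisson variables. Consider subgroup $x$, with gap $\Delta_x$, swap sign $\sigma_x\in\{\pm1\}$ and midpoint $o_x$ of its two best means.

Generate both of these arms from one sequence of independent variables $\xi_j\sim\mathcal N(\sigma_x\Delta_x/2,1)$. The $j$th pull among the two arms returns $o_x+\xi_j$ for the first arm and $o_x-\xi_j$ for the second. By fairness, at most $n_x'=\lfloor sN_x\rfloor+K$ entries are read by time $\tau\wedge T$. We add all $n_x'$ entries to the data, and put
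$$U_x=\frac{\Delta_x}2\sum_{j\le n'_x}\xi_j,\qquad Y_x=\frac{n'_x\Delta_x^2}8=R_xN_x+O(1).$$
The pairs $(N_x,U_x)$ are independent under $\mathsf P$.

Suppose this gap is multiplied by $r\in[0,1]$ and its sign is uniform. The density of the data, relative to an exact tie in subgroup $x$, is then
$$e^{-r^2Y_x}\cosh(rU_x).\tag{2}$$
Under $\mathsf P$, the posterior error of any recommendation for $x$ is at least $1/(1+e^{2|U_x|})$.

**Step 2: lowering the level.** For a small fixed $\varepsilon>0$, put $B'=(B-\varepsilon L)_+$. Define $I'_x$ as $I_x(t)$ with $B'$ in place of $B$. Replacing $\beta$ by $\min(\beta,1-\sqrt\varepsilon)$ shows that $I_x'\le I_x(t)+C\sqrt\varepsilon L$.

By Lemma 1(ii), for small $\varepsilon$ one of the following holds:

- (A) $tp_xR_x\le B'$ for some $x$.
- (B) $tp_xR_x>B'$ for all $x$, and $\sum_xe^{-I'_x}\ge M_+e^{cL}$.

**Step 3: change of measure.** In case (A), take the indicated $x$ and $\beta=0$. In case (B), take for each $x$ the maximizing $\beta$ in $I'_x$, with $\beta=1$ if $B'=0$. Write $\bar n=tp_xe^{-\beta R_x}$ and $\bar y=R_x\bar n$.

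In case (B), the first-order condition is $(1-\beta)^2\bar y=B'$. In both cases,
$$(1-\beta)^2\bar y\le B',\qquad I'_x=tp_x-\bar n-\beta(1-\beta)\bar y .$$
Let $\mathsf Q_x$ be the law obtained by multiplying the arrival intensity of $x$ by $e^{-\beta R_x}$ and its gap by $1-\beta$. The event
$$G_x=\big\{|N_x-\bar n|\le L^{2/3},\ \big||U_x|-2(1-\beta)\bar y\big|\le L^{3/4}\big\}$$
has $\mathsf Q_x$-probability $1-o(1)$. On $G_x$, the Poisson likelihood ratio and (2) give
$$\log\frac{d\mathsf P}{d\mathsf Q_x}=-tp_x+\bar n+\beta\bar y-\beta^2\bar y+o(L)=-I_x'+o(L).$$
Consequently,
$$\mathsf P(G_x)=e^{-I'_x+o(L)},\qquad\mathsf P(E\mid G_x)\le e^{o(L)}\,\mathsf Q_x(E\cap G_x).\tag{3}$$

Suppose $B'>0$. Let $\mathsf Q_x^0$ have the same intensities as $\mathsf Q_x$, but an exact tie in $x$. After the intensities are normalized, $x$ has weight at least $c/M$. Apply the weighted-PAC constraint to the two ways of slightly breaking the tie, and let the perturbation vanish. This gives $\mathsf Q_x^0(E)\le CM\delta=Ce^{-B}$.

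By (2), $d\mathsf Q_x/d\mathsf Q_x^0\le e^{B'+o(L)}$ on $G_x$. Hence (3) yields
$$\mathsf P(E\mid G_x)\le e^{-\varepsilon L+o(L)}.\tag{4}$$
In case (A) we have $B'>0$ and $\mathsf Q_x=\mathsf P$, so (4) completes the proof.

**Step 4: case (B).** Let $D=\sum_x\mathbf 1_{G_x}$. By (3), $\mathsf ED\ge M_+e^{cL}$. By independence and Chebyshev's inequality,
$$\mathsf P(E)\le\frac{2\,\mathsf E[D\mathbf 1_E]}{\mathsf ED}+\frac4{\mathsf ED}.$$
If $B'>0$, the right side tends to zero by (4).

If $B'=0$, then $|U_x|\le L^{3/4}$ on $G_x$, so the posterior error there is at least $e^{-o(L)}$. The weighted-PAC constraint gives $\mathsf E[D\mathbf 1_E]\le M\delta\,e^{o(L)}$, and the right side again tends to zero. ∎

### C. Analysis of One Subgroup

In this section $q$ is the working floor, and constants depend only on $K$.

**Lemma 2 (Vote Inequality).** Let $b$ be a best arm of $\theta$, with ties allowed, and let $\Delta=\Delta(\theta)$. For every $m$,
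$$\tfrac12\sum_aW_a(m)(m_a-\theta_a)^2\ge R(\theta)-v_b(m)\Delta .$$
If $q=1/K$, the left side is also at least $(\Delta-2Kv_b(m))_+^2/(4K)$.

*Proof.* Let $\iota=1$ if $b$ is the leader and $\iota=-1$ otherwise. Compare $b$ with the second-ranked arm in the first case, and with the leader in the second. This gives
$$\sum_a(m_a-\theta_a)^2\ge\tfrac12(\Delta-\iota g)_+^2\ge\tfrac12\Delta^2-\iota g\Delta,\tag{5}$$
which proves both claims when $q=1/K$.

For $K\ge3$ we show that
$$\sum_aw_a(m_a-\theta_a)^2\ge\tfrac34\Delta^2-\iota\kappa_1\Delta .\tag{6}$$
Number the arms by rank. Let $z$ have sum zero and satisfy $z_a\le0$ for $a\ne b$. Then $\langle z,\theta\rangle\ge z_b\Delta$. Completing squares, the left side of (6) is at least
$$2\Delta\langle z,\theta-m\rangle-\Delta^2\sum_a\frac{z_a^2}{w_a}\ \ge\ \Delta^2\Big(2z_b-\sum_a\frac{z_a^2}{w_a}\Big)-2\Delta\langle z,m\rangle .$$
Choose $z$ from the following table, where unlisted entries are zero.

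| Case | $b$ | $z$ | $2z_b-\sum z_a^2/w_a$ | Upper bound on $2\langle z,m\rangle$ |
|---|---|---|---|---|
| $h\ge g/2$ | $1$ | $(3,-3)/4$ | $3/4$ | $3g/2$ |
| $h\ge g/2$ | $2$ | $(-3,3)/4$ | $3/4$ | $-3g/2$ |
| $h\ge g/2$ | $\ge3$ | $(-3,-3)/8$, $z_b=3/4$ | $3/4$ | $-3(g+2h)/4$ |
| $h<g/2$ | $1$ | $(8,-4,-4)/15$ | $>0.770$ | $(16g+8h)/15$ |
| $h<g/2$ | $2$ | $(-11,13,-2)/15$ | $>0.756$ | $-(22g-4h)/15$ |
| $h<g/2$ | $3$ | $(-11,-2,13)/15$ | $>0.756$ | $-(22g+26h)/15$ |
| $h<g/2$ | $\ge4$ | $(-8,-2,-2)/15$, $z_b=4/5$ | $>0.752$ | $-(16g+20h)/15$ |

In every row, the fourth entry is at least $3/4$ and the last is at most $\iota\kappa_1$. This proves (6).

Finally, add $q(1-\rho)/2$ times (5) to $q\rho/2$ times (6), and use $s=q(2+\rho)$. ∎

**Lemma 3 (Lag).** For $n\ge1$, we have $0\le n-u_n\le C\sqrt n$.

*Proof.* Let $A_a(n)$ be the length of tape $a$ after $n$ arrivals. Then $y_a(u_n)\le A_a(n)$ and $n-K\le\sum_aA_a(n)\le n$. Since $\sum_ay_a(u)=u$, we get $u_n\le n$.

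Every block reached so far has index at most $\ell=\lfloor\sqrt{2n}\rfloor+1$. An arm whose head is on an incomplete block therefore has $A_a\le y_a+\ell$.

Let $n_a\le n$ be the last unreserved arrival assigned to $a$, or $0$ if there is none. At most $q(n-n_a)+2$ cycles end after it, so
$$A_a(n)\le y_a(u_{n_a})+\ell+3+q(n-n_a).$$
Because $W_a\ge q$ and $u_{n_a}\le n_a$, we also have $y_a(u_n)\ge y_a(u_{n_a})+q(u_n-n_a)$. Hence
$$A_a(n)-y_a(u_n)\le\ell+3+q(n-u_n).$$
At least one head is on an incomplete block, and for that arm the last term can be dropped. Summing over the arms gives
$$n-u_n\le K(\ell+4)+(K-1)q(n-u_n).$$
Since $(K-1)q\le1-1/K$, we conclude that $n-u_n\le K^2(\ell+4)$. ∎

Regard the tapes as infinite independent sequences drawn in advance, and let $m_{a,j}$ be the mean of block $j$ on tape $a$. Define
$$X=\tfrac12\sum_a\sum_{j\le\ell}j\,(m_{a,j}-\theta_a)^2 .$$
Under $\theta$, the variable $2X$ is chi-squared with $J=K\ell$ degrees of freedom. Gaussian concentration of the norm gives, for $y\ge0$,
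$$\mathbb P(X\ge y)\le\exp\{-(\sqrt y-\sqrt{J/2})_+^2\}\le\exp\{-y+\sqrt{2Jy}\}.\tag{7}$$

**Lemma 4 (Margins).** Write $u=u_n$ and $R=R(\theta)$. The following hold on every path.

- (i) If $\theta$ has a unique best arm and it is not recommended, then $X\ge uR+Z^2$.
- (ii) $\sqrt X\ge\sqrt{uR}-c_1Z$, where $c_1=1$ if $q=1/K$, and $c_1=\sqrt{88/s}$ otherwise.
- (iii) If $\theta$ has two best arms, then $Z^2\le8KX$.

*Proof.* Assume $u>0$, and define
$$Q(\theta)=\tfrac12\int_0^u\sum_aW_a(m(u'))\,(m_a(u')-\theta_a)^2\,du' .$$
Changing variables to the head positions gives $Q(\theta)\le X$. For any best arm $b$, Lemma 2 gives
$$Q(\theta)\ge uR-\Delta V_b.\tag{8}$$
Always $V_b\le V$. Moreover, $V_a+V_b\le0$ for $a\ne b$, so $V_b\le-V$ if $b$ is not recommended.

In the latter situation, let $\theta'$ be $\theta$ with entry $b$ increased by $d=V/(2u)$. Then (8) gives $Q(\theta')\ge dV$. The triangle inequality gives $\sqrt{Q(\theta')}\le\sqrt{Q(\theta)}+d\sqrt{u/2}$. Therefore
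$$Q(\theta)\ge V^2/(8u).\tag{9}$$
This proves (iii), since one of the two best arms is not recommended.

If $q=1/K$, the second part of Lemma 2 and Jensen's inequality give $Q(\theta)\ge(\sqrt{uR}-V_b\sqrt{K/u})_+^2$. This implies (i) and (ii).

Now let $q<1/K$. Part (ii) follows from (8) and $\Delta V=c_1Z\sqrt{uR}$. For (i), first suppose $\Delta>V/(2u)$. Then (8) gives $Q(\theta)\ge uR+V^2/(2u)$. Otherwise $uR\le V^2/(32u)$, and (9) gives $Q(\theta)\ge uR+3V^2/(32u)$. Both bounds are at least $uR+V^2/(11u)$. ∎

**Lemma 5 (Near-Ties Certify Errors).** There is a constant $C_0=C_0(K)$ with the following property. Let $\Lambda\ge1$, $n\ge C_0+\sqrt\Lambda$ and $z\ge0$. For every $\theta$ with a unique best arm,
$$\mathbb P_\theta(\text{wrong},\,Z\ge z)\le e^{-\Lambda}+e^{C_0(n+\Lambda)^{3/4}-z^2}\,\mathbb P_\theta(Z^2\le16KJ).$$

*Proof.* Put $H=n+\Lambda$ and $y=nR+z^2$. By Lemmas 3 and 4(i), the event on the left implies $X\ge(1-C/\sqrt n)y$. For large $C_0$, this is at least $y/2$. If $y\ge4(J+\Lambda)$, then (7) bounds its probability by $e^{-y/4+J}\le e^{-\Lambda}$.

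Otherwise $y\le CH$. Since $n\ge\sqrt\Lambda$, both $y/\sqrt n$ and $\sqrt{Jy}$ are at most $CH^{3/4}$. Hence
$$\mathbb P_\theta(\text{wrong},\,Z\ge z)\le\exp\{-nR-z^2+CH^{3/4}\}.\tag{10}$$

Let $\mu$ be $\theta$ with its two largest entries replaced by their average. By Lemma 4(iii) and Markov's inequality, $\mathbb P_\mu(Z^2\le16KJ)\ge3/4$.

The completed cycles give each arm at least $\lfloor qn\rfloor$ pulls, so the two modified arms receive at most $sn+K$. Put $y'=(sn+K)\Delta^2/8$. Under $\mu$, the log-likelihood ratio of $\theta$ to $\mu$ is at least $-y'$ plus a centered martingale with variance at most $2y'$. By Chebyshev's inequality, it is at least $-y'-2\sqrt{2y'}$ with probability at least $3/4$. Thus
$$\mathbb P_\theta(Z^2\le16KJ)\ge\tfrac12e^{-y'-2\sqrt{2y'}}\ge\exp\{-nR-CH^{3/4}\}.$$
The last step uses $y'-nR\le CR\le CH/n\le C\sqrt H$. Comparing with (10) proves the lemma. ∎

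### D. Proof of Theorem 2

**Reliability.** Let sampling and the examinations continue forever, and condition on the arrival sequence. The subgroups are then independent. At examination $k$, let $f_x$ be the probability that $x$ vetoes. We claim that
$$\mathbb P(x\text{ is wrong and does not veto})\le\delta_k+\frac{\delta_k}{\bar p_x}f_x.\tag{11}$$

First suppose $n<C_0+\sqrt{L_k}$, so that $x$ is flagged. If $\gamma_x\ge0$, it vetoes surely. If $\gamma_x<0$, the last term of (11) is at least one.

Otherwise apply Lemma 5 with $\Lambda=L_k$ and $z=\sqrt{(\gamma_x)_+}$. A subgroup that does not veto has $Z\ge z$. Also $f_x\ge e^{\min(\gamma_x,0)}\,\mathbb P(Z^2\le16KJ)$. The definition of $\gamma_x$ now gives (11).

By independence, the weighted probability of being wrong at examination $k$ while no subgroup vetoes is at most
$$\sum_xp_x\mathbf 1\{p_x>\bar p_x\}+\delta_k+\delta_k\sum_xf_x\prod_{x'\ne x}(1-f_{x'}).$$
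The last sum is the probability of exactly one veto, so it is at most one.

The event $p_x>\bar p_x$ requires $tp_x>8L_k$ and $N_x(t)<tp_x/2$. By Chernoff's bound, it has probability at most $\delta_k$. Averaging over the arrivals and summing over $k$ bounds the weighted error by $3\sum_k\delta_k<\delta$.

**Termination.** Fix an instance and $\delta$. Except with probability exponentially small in $k$, all counts at examination $k$ are of order $k$. The threshold on $Z$ is then $O(k^{3/8})$. By Lemma 3, Lemma 4(ii) and (7), the probability of any flag decays exponentially in $k$. Hence $\mathbb E\tau<\infty$.

**Fairness.** After $n$ arrivals, at least $\lfloor qn\rfloor$ cycles are complete. This gives item 3 of Definition 1. The stopping time depends only on the arrivals, tapes and veto coins, so it is independent of the orders within cycles. Therefore
$$\mathbb EN_{x,a}(\tau)\ge\mathbb E\lceil KqN_x(\tau)\rceil/K\ge q\,\mathbb EN_x(\tau).\qquad∎$$

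### E. Proof of Theorem 3

Fix $\eta\in(0,1)$ and an examination $t=kM\ge(1+\eta)t^*$. By Lemma 1, $k\ge cL$, so $L_k\le Ck$. Condition on $n=N_x(t)$ and put $G=n+k$. Then
$$\gamma_x\le\log\frac1{M\delta}+CG^{3/4}.$$
A flagged subgroup thus vetoes with probability at most $e^{CG^{3/4}}/M_+$. The threshold on $Z$ is at most $\sqrt B+CG^{3/8}$.

In case (a) we have $c_1=1$, and in case (b) we have $B=0$. In either case, Lemmas 3 and 4(ii) show that a flag caused by $Z$ implies
$$\sqrt X\ge\sqrt{nR_x}-\sqrt B-CG^{3/8}.$$
By (7),
$$\mathbb P(x\text{ vetoes}\mid n)\le M_+^{-1}\exp\{-(\sqrt{nR_x}-\sqrt B)_+^2+CG^{7/8}\}.$$
This also covers a flag caused by small $n$, since then $nR_x\le C\sqrt k$.

Fix $\varepsilon\in(0,1)$. For small $\delta$ we have $CG^{7/8}\le\varepsilon G$. For each $\beta\in[0,1)$ and $y\ge0$,
$$(\sqrt y-\sqrt B)_+^2\ge\beta y-\frac{\beta B}{1-\beta}.$$
Also $\mathbb Ee^{rN_x(t)}\le\exp\{tp_x(e^r-1)\}$ for all real $r$. Averaging over $n$ and optimizing over $\beta$ gives
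$$\mathbb P(x\text{ vetoes})\le M_+^{-1}e^{C\varepsilon k-I_x(t)} .$$

Choose $\varepsilon$ small and sum over $x$. Lemma 1(i) gives $\mathbb P(\tau>kM)\le e^{-ck}$. Summing over $k$ yields $\mathbb E\tau\le(1+\eta)t^*+CM$. Since $M=o(t^*)$ and $\eta$ is arbitrary, the theorem follows. ∎

### F. Proof of Theorem 4

**Part (a).** Take $M=1$ and $\theta=(1,0,\dots,0)$, so that $t^*\sim8L/s$. We use Lemma 1 of Kaufmann, Cappé, and Garivier (2016). For a $\delta$-correct algorithm and every $\lambda$ with a different best arm, it gives
$$\sum_a\mathbb EN_a(\tau)\,(\theta_a-\lambda_a)^2/2\ge\log(1/(2.4\delta)).$$
Optimizing over $\lambda$ and using fairness yields $\liminf\mathbb E\tau/L\ge1/T$, where
$$T=\max_{w_a\ge q,\ \sum_aw_a=1}\ \min_{j\ne1}\frac{w_1w_j}{2(w_1+w_j)} .$$
The $j$th term is at most $s/8$, with equality only if $w_1=w_j=s/2$ and all other weights equal $q$. Since $s/2>q$, equality cannot hold for both $j=2$ and $j=3$. Thus $T<s/8$.

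**Part (b).** The hypothesis is equivalent to $s>3q$. Put
$$S=s+q,\qquad d=\frac qS,\qquad\zeta=\frac s8-\frac{qs}{2S}=\frac{s(s-3q)}{8S}>0 .$$

**Step 1: three types.** For small $\varepsilon>0$, let
$$\mu=(\varepsilon^2,0,-\varepsilon),\qquad\lambda=(-\varepsilon,\varepsilon,-\varepsilon),\qquad\theta=(-d,-d,1-d),$$
with any further arms at $-1$. Their best arms are $1,2,3$, and their gaps are $\varepsilon^2,2\varepsilon,1$.

Consider $N\to\infty$ pulls of one subgroup, with counts $N_a\ge qN-2$. For $i\in\{\lambda,\theta\}$, put $D_i=\frac12\sum_aN_a(\mu_a-i_a)^2$. Let $\omega=(N_1+N_2)/N$. Then $\omega\le s+o(1)$ and $N_3/N\le S-\omega+o(1)$.

If $\omega<s-\zeta$, then $D_\lambda\le(1-\zeta)(1+\varepsilon)^2NR(\lambda)$. Otherwise,
$$\frac{D_\theta}N\le\frac{\omega d^2+(S-\omega)(1-d)^2}2+C\varepsilon+o(1)\le\frac{qs}{2S}+\frac\zeta2+C\varepsilon+o(1).$$
The last expression equals $R(\theta)-\zeta/2+C\varepsilon+o(1)$. Fixing $\varepsilon$ small, every such allocation satisfies
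$$D_i\le(1-\zeta/2)NR(i)\quad\text{for some }i\in\{\lambda,\theta\}.\tag{12}$$

Fix $\eta>0$ with $(1-\zeta/2)(1+2\eta)<1-\eta$. Multiply all three types by a small common constant, so that $1-e^{-R(i)}\ge(1-\eta)R(i)$ for each of them. This preserves (12).

**Step 2: the population.** Let $M=\lceil\delta^{-3}\rceil$ and $p_x=1/M$. Define $n$ by $(1-\eta)nR(\theta)=L$. Assign types independently, with probabilities
$$\pi_i=\delta e^{(1-\eta)nR(i)}\qquad(i=\mu,\lambda)$$
and $\pi_\theta=1-\pi_\mu-\pi_\lambda\to1$.

With probability tending to one, the fractions of types $\mu$ and $\lambda$ are at most $2\pi_\mu$ and $2\pi_\lambda$. For any such assignment, $\sum_xe^{-I_x(nM)}\le5M\delta$. Since $B=0$, it follows that $t^*\le(1+o(1))nM$.

**Step 3: the error in one subgroup.** Suppose $n\le N\le(1+2\eta)n$, and consider any sampling rule whose final counts satisfy $N_a\ge qN-2$. Let $\mathcal L_i$ be the likelihood ratio of $i$ to $\mu$. The Bayes error is at least
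$$\mathbb E_\mu\min\{\pi_\mu,\ \max(\pi_\lambda\mathcal L_\lambda,\pi_\theta\mathcal L_\theta)\}.$$
Under $\mu$, each $\log\mathcal L_i$ equals $-D_i$ plus a centered martingale with variance $O(L)$. By (12) and the choice of $\eta$, the Bayes error is therefore at least $\delta e^{cL}$.

**Step 4: all subgroups together.** Put $t=\lfloor(1+\eta)nM\rfloor$. If the algorithm stops earlier, continue to round $t$ by always pulling a least-pulled arm of the arriving subgroup. The final counts then satisfy $N_{x,a}\ge qN_x-2$.

Condition on the arrivals. With probability tending to one, at least $M/2$ subgroups have counts in the range of Step 3. For each of these, consider the continuations of its current history that meet the final count constraint. Let $\mathcal U_x$ be the least conditional expected final posterior error over these continuations.

The prior is a product, so the posterior of a subgroup depends only on its own history. By backward induction, $\mathcal U_x$ is a $[0,1]$-valued submartingale under our algorithm, and it changes only when $x$ arrives. Thus $\sum_x\mathcal U_x$ has increments bounded by one, and it starts at $M\delta e^{cL}/2$ or more.

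Since $\sqrt t=o(M\delta)$, Azuma's inequality shows that the average posterior error at time $t$ is at least $\delta e^{cL}/4$ with probability tending to one. The weighted-PAC constraint then forces $\mathbb P(\tau\le t)\to0$.

Hence, for each small $\delta$, some assignment of types satisfies the bounds of Step 2 and has $\mathbb P(\tau\le t)=o(1)$. These assignments form a regular family with $\liminf\mathbb E\tau/t^*\ge1+\eta$. ∎

## References

- Butucea, C.; Ndaoud, M.; Stepanova, N.; and Tsybakov, A. 2018. Variable selection with Hamming loss. *Annals of Statistics*.
- Degenne, R. 2023. On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Ding, M.; Zhao, Q.; Gao, S.; and Dong, J. 2026. Unified precision-guaranteed stopping rules for contextual learning. arXiv:2604.07913.
- Forney, G. D. 1968. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Transactions on Information Theory*.
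- Gan, G.; Zhang, L.; Cheng, Y.; Tang, Y.; Li, K.; Liu, X.; and Jiang, P. 2026. Fairness-aware design for contextual experiments: Guaranteeing reliability and equity in heterogeneous subgroups. *AAAI*. arXiv:2611.01867.
- Garivier, A.; and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. *COLT*.
- Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Imbens, G.; Qin, C.; and Wager, S. 2025. Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329.
- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Komiyama, J.; Tsuchiya, T.; and Honda, J. 2022. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Parekh, A.; and Gallager, R. 1993. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. *IEEE/ACM Transactions on Networking*.
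- Qin, C. 2022. Open problem: Optimal best arm identification with fixed budget. *COLT*.
- Russo, A.; and Vannella, F. 2024. Fair best arm identification with fixed confidence. *IEEE CDC*.
- Shen, H.; Hong, L. J.; and Zhang, X. 2021. Ranking and selection with covariates for personalized decision making. *INFORMS Journal on Computing*.
- Simchi-Levi, D.; Wang, C.; and Xu. 2024. On experimentation with heterogeneous subgroups: An asymptotic optimal δ-weighted-PAC design. Working paper.
- Song, Y.; and Fellouris, G. 2019. Sequential multiple testing with generalized error control: An asymptotic optimality theory. *Annals of Statistics*.
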